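# How Many Dimensions Does a Confounder Need? Causal Reductions for Arbitrary Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A causal reduction replaces the latent confounders of a model by small ones while keeping its graph and all of its observational and interventional distributions. Ilse, Forré, Welling and Mooij obtained one for a treatment and an outcome by copying the treatment, and left larger graphs open. We solve the problem for every acyclic graph with positive conditional densities, in three settings. For analytic mechanisms on bounded domains, we determine exactly which confounder dimensions are sufficient. The criterion is a max-flow condition: in every set of variables connected by confounding, one variable must be able to collect copies of all coordinates that the set involves. For infinitely differentiable mechanisms the obstruction disappears. One scalar per confounder always suffices, with derivative bounds that do not depend on the original latent spaces. For unbounded variables, Gaussian confounders of any dimension can likewise be replaced by Gaussian scalars, and the mechanisms stay smooth. All three reductions are exact.

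**Keywords:** causal reduction, latent confounding, interventional equivalence, normalizing flows, max-flow min-cut, metric entropy

## 1. Notation

The observed variables are indexed by the vertices $V$ of a directed acyclic graph, and the latent confounders by a finite set $H$. Each $h\in H$ has children $\mathrm{ch}(h)\subseteq V$ and no parents. We put $H(v)=\{h:v\in\mathrm{ch}(h)\}$. The family $\mathrm{fa}(v)$ consists of $v$ and its observed parents $\mathrm{pa}(v)$, and $\mathrm{fa}(S)=\bigcup_{v\in S}\mathrm{fa}(v)$.

Except in Section 7, $X_v$ takes values in $[-1,1]^{d_v}$ with $d_v\ge1$, and $dx_v$ is the uniform probability measure. We write $d(A)=\sum_{v\in A}d_v$.

A *model* $p$ consists of independent variables $Z_h$ in standard Borel spaces and measurable conditional densities $p_v(x_v\mid x_{\mathrm{pa}(v)},z_{H(v)})$, called *kernels*. The density of $X_S$ under a perfect intervention on all other observed variables is the *c-factor* (Tian and Pearl, 2002)

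$$Q_p[S](x_{\mathrm{fa}(S)})=\mathbb E\prod_{v\in S}p_v(x_v\mid x_{\mathrm{pa}(v)},Z_{H(v)}).\tag{1}$$

The case $S=V$ gives the observational density. Two models on the same graph are *equivalent* if all these distributions agree.

## 2. Introduction

To fit one model to observational and experimental data, one has to choose a space for each latent confounder. The true confounders may have any dimension, so we would like to know that some small space loses nothing. For merely measurable mechanisms this is trivial, since a uniform scalar can encode any standard Borel variable. The question has content when the reduced mechanisms must be regular.

Ilse et al. (2021) answered it for a treatment $X$ and an outcome $Y$, where a copy of $X$ can serve as the confounder. They used this to justify a normalizing-flow model, and listed reductions for more than two observed variables as future work. The difficulty is that a confounder must in general coordinate variables with different parents, under all interventions at once, and without communicating with the other confounders.

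We treat all graphs, and find that the answer depends on the regularity required.

For analytic kernels, Section 5 gives a necessary and sufficient condition on the confounder dimensions. A confounder of dimension $k$ behaves as a channel that carries copies of $k$ coordinates. Every model can be reduced precisely when enough copies can be routed through these channels, so no construction improves on copying. The same theorem gives the exact price of using fewer dimensions: only the product of dimension and Gevrey order matters.

For $C^\infty$ kernels, Section 6 shows that scalar confounders always suffice. The original kernels need only be measurable in the confounders. Low dimension and smooth dependence on the confounders therefore come without loss of generality.

Section 7 gives a scalar reduction for unbounded variables, with no tail or moment assumptions on the kernels. Proofs are in Appendix B.

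## 3. Related work

Earlier reductions fall into three groups.

(i) For observed variables with finitely many values, finitely many latent states suffice (Rosset et al., 2018; Zhang et al., 2022). Neural causal models represent such models exactly by means of step functions (Xia et al., 2021). These cardinality bounds diverge for continuous variables.

(ii) For general variables, latent structure can be brought to the parentless form used here (Evans, 2016), but without control of dimension and regularity together. Bongers et al. (2016) asked for smooth reductions by reparameterization of the exogenous variables, and showed that these need not exist. Ilse et al. (2021), the closest work to ours, require only interventional equivalence. They treat a treatment, an outcome and observed covariates.

(iii) Tan et al. (2024) approximate the interventional distributions of Lipschitz models by neural causal models in Wasserstein distance, using multivariate latent noise. We know of no earlier exact smooth reduction for general graphs, and of no characterization of the dimensions required.

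Our proofs borrow several ideas. Copying an observed variable into a confounder is the idea of Ilse et al. (2021). Evans (2018) perturbs kernels along a connected set of confounders in the discrete case. Routing indices along a flow, and parameter counts, are familiar for tensor networks (Cui et al., 2016; Bernardi et al., 2021). Correcting an approximate solution by fast oscillations goes back to Nash (1954). Our lower bound uses the entropy method developed for Hilbert's thirteenth problem (Vitushkin, 1954; Kolmogorov and Tikhomirov, 1959), together with an uncrossing argument as in Svitkina and Tardos (2004).

## 4. Causal Reductions

### 4.1 Regular models and their reductions

We call a model *$x$-smooth* if its kernels are bounded below by some $c>0$ and satisfy $\sup_{x,z}|\partial_x^\beta p_v|<\infty$ for every multi-index $\beta$. Here $x$ stands for all observed arguments. We call it *$x$-analytic* if, in addition, there is a $B$ with

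$$|\partial_x^\beta p_v|\le B^{1+|\beta|}\beta!\quad\text{for all }\beta.\tag{2}$$

Neither notion restricts the latent spaces or asks for continuity in $z$.

Fix integers $k_h\ge1$ and real numbers $\sigma_h\ge1$. A model $q$ has *type $(k,\sigma)$* if its confounders $U_h$ are uniform on $[0,1]^{k_h}$ and, for some $C$,

$$|\partial_x^\beta\partial_u^\alpha q_v|\le C^{1+|\alpha|+|\beta|}\,\beta!\prod_h(\alpha_h!)^{\sigma_h}\quad\text{for all }\alpha,\beta.\tag{3}$$

The number $\sigma_h$ is the *Gevrey order* in $u_h$. If all $\sigma_h=1$, the kernels are jointly analytic. Larger orders give classes between analytic and $C^\infty$. A *reduction* of $p$ of type $(k,\sigma)$ is an equivalent model of that type.

### 4.2 Collecting copies

Let $A\subseteq S\subseteq V$. A confounder *crosses* $A$ in $S$ if it has children in both $A$ and $S\setminus A$. A nonempty set $S$ is *connected* if each of its nonempty proper subsets is crossed by some confounder. Put

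$$w_S(A)=d(\mathrm{fa}(A))+\sum_{h\text{ crosses }A\text{ in }S}\sigma_hk_h.\tag{4}$$

**Definition 4.1.** A vertex $v\in S$ is a *collector* of $S$ if $w_S(A)\ge d(\mathrm{fa}(S))$ whenever $v\in A\subseteq S$.

By max-flow min-cut, this has a direct meaning. Every scalar coordinate of $x_{\mathrm{fa}(S)}$ supplies one unit of flow, which may enter at any vertex of $S$ whose kernel reads that coordinate. Flow moves between vertices of $S$ through shared confounders, and $h$ has capacity $\sigma_hk_h$. A collector is a vertex that can receive all the flow. If $\sigma_hk_h\ge d(V)$ for all $h$, every vertex of a connected set is a collector.

### 4.3 The construction

First, we approximate the given model by one that is a trigonometric polynomial in scalar confounders. This leaves a small error in every c-factor. We remove these errors in order of increasing $|S|$.

Second, we write the error in $Q[S]$ as the mean of a product with one factor for each $v\in S$. The collector's factor contains the error itself. The other factors pass it the information it lacks, encoded in frequencies of the confounders.

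Last, we center these factors and add them to the kernels. They are multiplied by oscillating terms that average to zero unless all of $S$ takes part. This corrects $Q[S]$ and leaves all earlier c-factors unchanged.

## 5. Minimal dimensions in the analytic case

### 5.1 The criterion

**Theorem 5.1 (Optimal causal reduction).** *Fix a graph and a type $(k,\sigma)$. Every $x$-analytic model has a reduction of type $(k,\sigma)$ if and only if every connected set has a collector. More precisely:*

*(a) If every connected set has a collector, the reduced kernels can be chosen periodic in $u$ and bounded below by $c/2$. The constant in (3) depends only on the graph, $d$, $k$, $\sigma$, $c$ and $B$.*

*(b) Suppose that a connected set $S$ has no collector. Then there is a model with positive, jointly analytic kernels and $d(V)$-dimensional confounders whose c-factor $Q[S]$ is produced by no model of type $(k,\sigma)$. This remains true if the $U_h$ may have arbitrary laws on their cubes. Such models exist with c-factors arbitrarily close, in the supremum norm, to those of any given $x$-analytic model.*

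If each variable has at most one confounder, a connected set with two or more elements lies in a single $\mathrm{ch}(h)$. The binding case in Definition 4.1 is then $A=\{v\}$, which gives a formula.

**Corollary 5.2.** *Suppose that each observed variable has at most one latent parent. Every $x$-analytic model has a reduction of type $(k,\sigma)$ if and only if, for every $h$,*

$$\sigma_hk_h\ \ge\ \max_{\emptyset\ne S\subseteq\mathrm{ch}(h)}\Big(d(\mathrm{fa}(S))-\max_{v\in S}d(\mathrm{fa}(v))\Big).\tag{5}$$

### 5.2 Case study: standard designs

The table lists the least dimension of a single confounder for which analytic reductions always exist. The same number is the least Gevrey order attainable with a scalar confounder.

| Directed edges | Confounded variables | Least dimension |
|---|---|---|
| $X\to Y$ | $X,Y$ | $1$ |
| $X'\to Y$, with $d_{X'}=d_X$ | $X,Y$ | $d_X$ |
| Instrument: $I\to X\to Y$ | $X,Y$ | $\min(d_I,d_Y)$ |
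| Front door: $X\to M\to Y$ | $X,Y$ | $\min(d_X,d_M+d_Y)$ |
| Bell: $I\to X$ and $J\to Y$, all scalar | $X,Y$ | $2$ |
| Scalar treatments $X_1,\dots,X_m\to Y$, $m\ge2$ | all | $m-1$ |

The first row is the graph of Ilse et al. (2021). One dimension suffices there, however large the treatment vector is. In the second row, $X'$ is the assigned treatment, and we also record the treatment $X$ that the subject would have chosen. The copy construction preserves this additional information, and the table recovers its dimension $d_X$.

With several confounders the requirement is not local. Consider a chain $X_1\leftrightarrow\cdots\leftrightarrow X_n$ of scalars with one confounder per link. The criterion is

$$\sigma_ik_i\ge\min(i,n-i)\quad\text{for every link }i.$$

Indeed, all coordinates on one side of link $i$ must cross it to reach a collector of the whole chain. Conversely, these capacities let each subinterval route its coordinates to its median. A confounder with only two scalar children can thus need dimension $\lfloor n/2\rfloor$.

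## 6. Scalar confounders in the smooth case

Theorem 5.1 suggests that the obstruction vanishes if no Gevrey order is prescribed. This holds for all $x$-smooth models.

**Theorem 6.1 (Scalar reduction).** *On any graph, every $x$-smooth model is equivalent to a model whose confounders are uniform on $[0,1]$ and whose kernels are jointly $C^\infty$, periodic in $u$, and bounded below by $c/2$. Each derivative of the new kernels has a bound that depends only on its order, the graph, $d$, $c$, and the bounds on the $x$-derivatives of the original kernels.*

In particular, the bounds do not deteriorate as the dimension of the true confounders grows.

The reduced kernels can be replaced by functions. The successive conditional distribution functions of a smooth positive density on a cube form a smooth triangular map with positive diagonal derivatives (Rosenblatt, 1952). Inverting this map gives the following.

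**Corollary 6.2 (Reduced flow model).** *Every $x$-smooth model is equivalent to a structural causal model*

$$X_v=F_v(X_{\mathrm{pa}(v)},U_{H(v)},E_v),\qquad v\in V,$$

*with independent uniform variables $U_h\in[0,1]$ and $E_v\in[0,1]^{d_v}$. Each $F_v$ is jointly $C^\infty$ and is a triangular diffeomorphism in $E_v$.*

Restricting to such flows therefore does not change the sharp bounds, over $x$-smooth models, on any interventional quantity. This holds for any combination of observational and experimental distributions. If each variable has at most one confounder, every likelihood is a product of one-dimensional integrals of smooth periodic functions, whatever the dimension of the treatments.

## 7. Scalar confounders in the unbounded case

Here $X_v\in\mathbb R^{d_v}$, and kernels are Lebesgue densities. This setting includes all models with Gaussian confounders, smooth structural functions and nondegenerate additive Gaussian noise.

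**Theorem 7.1.** *Consider a model on any graph with confounders $Z_h\sim\mathcal N(0,I_{K_h})$ and strictly positive, jointly $C^\infty$ kernels. There is an equivalent model with confounders $U_h\sim\mathcal N(0,1)$ and strictly positive, jointly $C^\infty$ kernels.*

The proof differs from that of Theorem 6.1. It represents a fixed fraction of the model by a smooth curve of kernels and repeats this on the remainder.

## 8. Conclusion

Causal reductions exist for all acyclic graphs. For analytic mechanisms on bounded domains, the required confounder dimensions are determined by a flow problem, and experimental distributions can refute smaller ones. For smooth positive mechanisms, no collection of interventional distributions can show that a confounder has more than one dimension.

Two questions remain open: (i) the optimal loss of derivatives for kernels of finite smoothness, and (ii) the complexity of checking the collector condition over all connected sets.

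## Appendix A. Limitations of the results

Some noise in the mechanisms is necessary. Let $X=Y=Z$ be uniform on a square, with no edge between $X$ and $Y$. In an equivalent model $X=F(U,E)$, $Y=G(U,E')$, Fubini's theorem gives a fixed $e'$ with $X=G(U,e')$ almost surely. For scalar $U$ and smooth $G$, this confines $X$ to a null set, a contradiction.

The uniform constants in Theorems 5.1 and 6.1 come from a compactness argument and may be large. Theorem 7.1 gives no derivative bounds. None of the theorems asserts counterfactual equivalence.

## Appendix B. Proofs

### B.1 Norms

Fix a type $(k,\sigma)$. Write $e(y)=\exp(2\pi iy)$, and let $T_n(x)=\prod_iT_{n_i}(x_i)$ be the product Chebyshev polynomials. For a complex function $f(x,u)=\sum\hat f(n,\omega)T_n(x)e(\omega\cdot u)$, define

$$\lambda(n,\omega)=|n|_1+\sum_h|\omega_h|_1^{1/\sigma_h},\qquad\|f\|_t=\sum_{n,\omega}|\hat f(n,\omega)|\,W_t(\lambda(n,\omega)),\qquad[f]_t=\sup_u\|f(\cdot,u)\|_t.$$

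In the *analytic scale* $W_t(\lambda)=e^{t\lambda}$, and in the *smooth scale* $W_t(\lambda)=(1+\lambda)^t$. In both, $\sup|f|\le[f]_t\le\|f\|_t$ for $t\ge0$. Both norms are submultiplicative, because $2T_mT_n=T_{m+n}+T_{|m-n|}$ in each coordinate and $\lambda$ is subadditive. Conjugation and integration over $x_v$ do not increase them.

We use Jackson's inequality (Cheney, 1966, Chapter 4). For $n>r$, the uniform distance from $f\in C^r[-1,1]$ to the polynomials of degree below $n$ is at most

$$\frac{(\pi/2)^r\sup|f^{(r)}|}{n(n-1)\cdots(n-r+1)}.$$

Hence the $n$th Chebyshev coefficient has modulus at most $2(\pi/n)^r\sup|f^{(r)}|$ for $n\ge2r$. Suppose that a function $F$ on a cube satisfies $|\partial_i^rF|\le C^{r+1}(r!)^{s_i}$ for all $i$ and $r$, with $s_i\ge1$. Taking $r=\lfloor\gamma n_i^{1/s_i}\rfloor$ for a small $\gamma>0$ gives

$$|\hat F(n)|\le C'\exp\big(-\gamma\max_in_i^{1/s_i}\big).\tag{6}$$

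Put $R_t=\max_v\sup_z\|p_v(\cdot,z)\|_t$. For an $x$-analytic model, (6) shows that $R_t<\infty$ for some $t>0$ in the analytic scale. For an $x$-smooth model, Jackson's inequality with fixed $r$ shows that $R_t<\infty$ for all $t$ in the smooth scale.

Conversely, we have the classical bound $|T_n^{(r)}|\le n^{2r}/r!$, and $y^r\le r!\,t^{-r}e^{ty}$ for $y\ge0$. Together they give

$$|T_n^{(r)}|\le(4/t^2)^r\,r!\,e^{tn},\qquad|\omega|^r\le(\sigma/t)^{\sigma r}(r!)^\sigma e^{t|\omega|^{1/\sigma}}.$$

So a bound on one analytic norm with $t>0$ implies (3). Bounds on all smooth norms imply bounds on all derivatives.

### B.2 Four lemmas

Constants in this section may depend on the graph, $d$, $k$ and $\sigma$. Constants $C_t$ may also depend on $t$.

**Lemma B.1 (Approximation).** *Let $p_v\ge c$, $R_t<\infty$ and $\varepsilon>0$. There is a model $q$ with uniform confounders whose kernels depend on $u$ only as trigonometric polynomials in the coordinates $u_{h,1}$, such that*

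- *$q_v\ge c$ and $[q_v]_s\le R_s$ for all $v$ and $s$;*
- *$\|Q_q[S]-Q_p[S]\|_t\le\varepsilon$ for all $S$.*

*Proof.* Write $Z_h=\zeta_h(U_{h,1})$ in law, with $\zeta_h$ Borel. Let $q_v$ be the convolution of $p_v(x,\zeta(u))$ with a Fejér kernel in each $u_{h,1}$. Each $q_v(\cdot,u)$ is an average of kernels $p_v(\cdot,z)$. This gives normalization and the first claim.

Fejér convolution is a contraction on $L^1(du)$ and converges strongly to the identity. Apply this to each Chebyshev coefficient, and use dominated convergence in the sum defining the norm. As the order of the Fejér kernel grows,

$$\int\|q_v(\cdot,u)-p_v(\cdot,\zeta(u))\|_t\,du\to0.$$

Telescoping the product in (1) gives the second claim. ∎

**Lemma B.2 (Copying).** *Let $S$ be connected, with $|S|=m$ and a collector $v^*$. There is a constant $C\ge2$ with the following property. Let $t>0$ in the analytic scale, or $t\ge C$ in the smooth scale. Every $\Delta(x_{\mathrm{fa}(S)})$ with $\|\Delta\|_t<\infty$ can be written as*

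$$\Delta=\int\prod_{v\in S}f_v(x_{\mathrm{fa}(v)},u_{H(v)})\,du,\qquad\|f_v\|_{t/C}\le C_t\|\Delta\|_t^{1/m}.$$

*The complex functions $f_v$ do not depend on $t$.*

*Proof.* For $m=1$ take $f_v=\Delta$. Otherwise put $D=d(\mathrm{fa}(S))$, choose an integer $L$ with $2^L\ge4m$, and let $N_j=2^{Lj}$. Split the Chebyshev series as $\Delta=\sum_{j\ge1}\Delta_j$. The block $\Delta_1$ contains the indices with $|n|_\infty<N_1$, and for $j\ge2$ the block $\Delta_j$ contains those with $N_{j-1}\le|n|_\infty<N_j$. In Steps 1–3 we fix $j$ and write $\ell=Lj$.

*Step 1: binary expansion.* A *bit* is a pair $b=(i,a)$, where $i$ is one of the $D$ coordinates and $0\le a<\ell$. Put $\tau_b=T_{2^a}(x_i)$. For $0<r<2^a$ we have

$$T_{2^a+r}=2T_{2^a}T_r-T_{2^a-r}.$$

By induction, each univariate $T_n$ with $n<2^\ell$ is a combination of products of distinct $T_{2^a}$, $a<\ell$, whose absolute coefficients sum to at most $3^\ell$. Therefore

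$$\Delta_j=\sum_Yc_Y\prod_{b\in Y}\tau_b,\qquad\sum_Y|c_Y|\le3^{D\ell}\|\Delta_j\|_0,$$

where $Y$ ranges over sets of bits.

*Step 2: routing.* Put $r_{h,j}=\lceil\sigma_h\ell\rceil$. Build a network with sink $v^*$ and the following arcs:

- an arc of capacity one from the source to each bit;
- an arc of infinite capacity from the bit $(i,a)$ to each $v\in S$ whose family contains coordinate $i$;
- arcs $v\to h^{\rm in}$ and $h^{\rm out}\to v$ of infinite capacity for $v\in\mathrm{ch}(h)\cap S$;
- an arc $h^{\rm in}\to h^{\rm out}$ of capacity $k_hr_{h,j}$ for each $h$.

Consider a finite cut, and let $A\ni v^*$ be the vertices of $S$ on its sink side. The cut contains the source arcs of all bits of $\mathrm{fa}(A)$, and the arc of every $h$ crossing $A$. Its capacity is thus at least $\ell\,w_S(A)\ge\ell D$.

By the integral max-flow min-cut theorem, each bit $b$ has a simple path

$$v_0,h_1,v_1,\dots,h_{s(b)},v_{s(b)}=v^*,\qquad s(b)\ge0,$$

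where $v_0$ reads the coordinate of $b$. At most $k_hr_{h,j}$ of these paths pass through $h$. Assign to each passage through $h$ its own character from the list

$$e(2^au_{h,i}),\qquad0\le a<r_{h,j},\quad1\le i\le k_h.$$

Let $\chi_{b,1},\dots,\chi_{b,s(b)}$ be the characters along the path of $b$.

*Step 3: one block.* Put $\xi_{b,0}=\tau_b$ and $\xi_{b,i}=\overline{\chi_{b,i}}$ for $i\ge1$. Define

$$g_{v^*,j}=\sum_Yc_Y\prod_{b\in Y}\xi_{b,s(b)},\qquad g_{v,j}=\prod_{(b,i)}\big(1+\xi_{b,i}\,\chi_{b,i+1}\big)\quad(v\ne v^*).$$

The last product runs over the pairs $(b,i)$ for which $v$ is the vertex $v_i$ on the path of $b$. Each $g_{v,j}$ depends only on $x_{\mathrm{fa}(v)}$ and $u_{H(v)}$.

Expand $\prod_vg_{v,j}$. A term makes a choice $y_{b,i}\in\{0,1\}$ in each bracket, and we set $y_{b,s(b)}=1\{b\in Y\}$. The exponent of $\chi_{b,i}$ in this term is $y_{b,i-1}-y_{b,i}$. A nonempty signed sum of distinct powers of two is nonzero. So the term survives integration exactly when $y_{b,i}$ is constant along every path, and

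$$\int\prod_{v\in S}g_{v,j}\,du=\Delta_j.$$

We have $\|g_{v,j}\|_0\le2^{D\ell}$ for $v\ne v^*$, and $\|g_{v^*,j}\|_0\le3^{D\ell}\|\Delta_j\|_0$. Rescale the factors by constants with product one, or set them all to zero if $\Delta_j=0$, so that

$$\|g_{v,j}\|_0\le N_j^{2D}\|\Delta_j\|_0^{1/m}.\tag{7}$$

Each $g_{v,j}$ has degree below $N_j$ in every coordinate of $x$. In every coordinate of $u_h$, its frequencies have modulus below $2^{r_{h,j}}\le2N_j^{\sigma_h}$.

*Step 4: separating the blocks.* Consider each $h$ with $m_h\ge2$ children in $S$. Put $\theta_{v,h}=1$ for all but one of these children, and $\theta_{v,h}=1-m_h$ for the last. These numbers sum to zero, and no nonempty proper subfamily does. Set all other $\theta_{v,h}$ to zero. With $F_{h,j}=2m\,2^{r_{h,j}}$, define

$$f_v=\sum_{j\ge1}g_{v,j}\prod_he(\theta_{v,h}F_{h,j}u_{h,1}).$$

The $j$th summand involves only indices with $\lambda\le C_1N_j$, for a constant $C_1$. For $j\ge2$ we have $\|\Delta_j\|_0\le\|\Delta\|_t/W_t(2^{-L}N_j)$. So (7) gives

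$$\|f_v\|_{t'}\le\|\Delta\|_t^{1/m}\bigg(N_1^{2D}W_{t'}(C_1N_1)+\sum_{j\ge2}\frac{N_j^{2D}\,W_{t'}(C_1N_j)}{W_t(2^{-L}N_j)^{1/m}}\bigg).$$

The series converges if $t'C_1<2^{-L}t/m$ in the analytic scale, and if $2D+t'<t/m$ in the smooth scale. For large $C$, both conditions hold with $t'=t/C$ in the stated range of $t$.

Now expand $\prod_vf_v$, which converges absolutely. A term chooses a block $j_v$ for each $v$. If all $j_v$ equal $j$, the new characters cancel and the term integrates to $\Delta_j$.

Otherwise, since $S$ is connected, some $h$ has children in $S$ with different blocks. Let $j$ be the largest block among them, and consider the frequencies in $u_{h,1}$:

- The new characters of the children with block $j$ contribute a nonzero multiple of $F_{h,j}$.
- Those of the other children contribute less than $2mF_{h,j-1}\le F_{h,j}/2$ in modulus, because $r_{h,j}-r_{h,j-1}\ge L$.
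- The factors $g_{v,j_v}$ contribute less than $m2^{r_{h,j}}=F_{h,j}/2$ in modulus.

The total is never zero, so the term integrates to zero. Hence $\int\prod_vf_v\,du=\sum_j\Delta_j=\Delta$. ∎

A *sink* of $S$ is a vertex with no child in $S$. We call a real function $\Delta(x_{\mathrm{fa}(S)})$ *balanced* if $\int\Delta\,dx_v=0$ for every sink $v$ of $S$.

**Lemma B.3 (Centering).** *If $\Delta$ in Lemma B.2 is balanced, then*

$$\Delta=\sum_{i=1}^{4^m}\int\prod_{v\in S}\varphi_{v,i}(x_{\mathrm{fa}(v)},u_{H(v)})\,du,$$

*where the $\varphi_{v,i}$ are real, $\int\varphi_{v,i}\,dx_v=0$, and $\|\varphi_{v,i}\|_s\le C_s\|f_v\|_s$ for all $s$.*

*Proof.* Write $f_v^0=\int f_v\,dx_v$. If $v$ is a sink, no other factor depends on $x_v$. Replacing $f_v$ by $f_v-f_v^0$ then changes the integral of the product by $-\int\Delta\,dx_v=0$. Do this for every sink.

Next let $v$ have a child $v'\in S$, and let $y$ be the first coordinate of $x_v$. Then

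$$f_vf_{v'}=(f_v-3y^2f_v^0)\cdot f_{v'}+(3yf_v^0)\cdot(yf_{v'}).$$

Both new factors at $v$ have mean zero in $x_v$, since $\int y\,dx_v=0$ and $\int y^2\,dx_v=1/3$. The factor $yf_{v'}$ has the permitted arguments because $v\in\mathrm{pa}(v')$. It has mean zero in $x_{v'}$ whenever $f_{v'}$ does.

Applying this identity to each non-sink in turn gives at most $2^m$ products with centered factors. Finally, split every factor into real and imaginary parts, keep the real part of the sum, and pad with zero terms. ∎

A *signed model* has uniform confounders and bounded real kernels that are periodic in $u$ and satisfy $\int q_v\,dx_v=1$. Its c-factors are defined by (1).

**Lemma B.4 (Insertion).** *Let $S$ be connected. There are an integer $M$ and real trigonometric polynomials $\kappa_v(u_{H(v)})$, $v\in S$, with the following property. Let $q$ be a signed model, and let $\varphi_v(x_{\mathrm{fa}(v)},u_{H(v)})$ be bounded, real and periodic in $u$, with $\int\varphi_v\,dx_v=0$. Then*

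$$q'_v(x,u)=q_v(x,Mu)+1\{v\in S\}\,\kappa_v(u)\,\varphi_v(x,Mu)$$

*is a signed model, and*

$$Q_{q'}[S]=Q_q[S]+\int\prod_{v\in S}\varphi_v\,du,\qquad Q_{q'}[A]=Q_q[A]\quad\text{if }S\not\subseteq A.$$

*Proof.* Let $m=|S|$. Choose a spanning tree on $S$ with edges $i=1,\dots,m-1$, such that the ends of edge $i$ share a confounder $h_i$. Put

$$M=3^m,\qquad\kappa_v=\prod_{i\ni v}\sqrt2\cos(2\pi3^iu_{h_i,1}).$$

Let $\emptyset\ne R\subseteq S$. The frequencies of $\prod_{v\in R}\kappa_v$ in $u_{h,1}$ have the form $\sum_{i:h_i=h}a_i3^i$ with integers $|a_i|\le2$. They have modulus below $M$. They vanish only if all these $a_i$ do, since the first nonzero $a_i$ would have to be divisible by $3$.

If $R\ne S$, some edge has exactly one end in $R$. Its coefficient is $a_i=\pm1$, so the product has no constant term. If $R=S$, the constant term is $1$.

A periodic function evaluated at $Mu$ has only frequencies divisible by $M$. So, for bounded periodic $F$,

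$$\int F(Mu)\prod_{v\in R}\kappa_v(u)\,du=1\{R=S\}\int F\,du.$$

Expanding $\prod_{v\in A}q'_v$ gives both claims. ∎

### B.3 Proof of Theorems 5.1(a) and 6.1

For Theorem 5.1(a), use the given type and the analytic scale. For Theorem 6.1, use the smooth scale with $k_h=1$ and $\sigma_h=d(V)$. In both cases every connected set has a collector.

Let $C$ be the largest of the constants from Lemma B.2. In the analytic scale choose $t>0$ with $R_{2t}<\infty$. In the smooth scale take $t=C^{2^{|V|}}$. Put $t_i=t/C^i$.

*Exactness.* List the nonempty subsets of $V$ as $S_1,S_2,\dots$ in order of nondecreasing size. Let $q^0$ be given by Lemma B.1 with a tolerance $\varepsilon$ to be chosen. Suppose that the signed model $q^{i-1}$ has the same c-factors as $p$ on $S_1,\dots,S_{i-1}$. These sets include all nonempty proper subsets of $S_i$. Put

$$\Delta=Q_p[S_i]-Q_{q^{i-1}}[S_i].$$

If $S_i$ is not connected, both c-factors factorize over proper subsets. Then $\Delta=0$, and we take $q^i=q^{i-1}$.

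If $S_i$ is connected, then $\Delta$ is balanced, because both models satisfy $\int Q[S_i]\,dx_v=Q[S_i\setminus\{v\}]$ at a sink $v$. Decompose $\Delta$ by Lemmas B.2 and B.3, and insert the terms one after another by Lemma B.4. The resulting signed model $q^i$ is correct on $S_i$. It remains correct on the earlier sets, since none of them contains $S_i$.

The last signed model $q$ therefore has all the c-factors of $p$.

*Positivity.* Let $\varepsilon_i=\max_A\|Q_p[A]-Q_{q^i}[A]\|_{t_i}$, so that $\varepsilon_0\le\varepsilon$. The substitution $u\mapsto Mu$ preserves the range of a kernel, its norms $[\cdot]_s$, and all c-factors.

Suppose that $\varepsilon_0,\dots,\varepsilon_{i-1}\le1$. Step $i$ adds a bounded number of terms, each with $[\cdot]_{t_i}$-norm at most $C_t\varepsilon_{i-1}^{1/|V|}$. Throughout that step, the kernels thus have $[\cdot]_{t_i}$-norm at most $R_t+C_t'$. By submultiplicativity,

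$$\varepsilon_i\le C''\varepsilon_{i-1}^{1/|V|},$$

where $C''$ depends on $t$ and $R_t$ but not otherwise on $q^0$.

There are fewer than $2^{|V|}$ steps. We can therefore choose $\varepsilon$, depending on the model only through $c$, $t$ and $R_t$, so that all $\varepsilon_i\le1$ and the added terms have total supremum norm at most $c/2$. Then $q_v\ge c/2$, and $q$ is a model equivalent to $p$.

*Regularity.* The kernels of $q^0$ have finitely many frequencies in $u$, so $\|q^0_v\|_s<\infty$ whenever $R_s<\infty$. The substitution $u\mapsto Mu$ multiplies $\lambda$ by at most $M$.

In the analytic scale, every step therefore preserves finiteness of $\|q_v\|_s$ for some $s>0$, which gives (3). In the smooth scale, each $\Delta$ has all norms finite. The functions in Lemma B.2 do not depend on $t$, so they too have all norms finite. Hence the kernels of $q$ are $C^\infty$.

*Uniformity.* Consider all models with the same $c$ and the same derivative bounds, and let $R_s$ now denote common bounds for them. Their c-factors form a bounded set for $\|\cdot\|_{2t}$. This set is totally bounded for $\|\cdot\|_t$, because $W_t(\lambda)/W_{2t}(\lambda)\to0$.

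Choose a finite $\varepsilon/2$-net among these models, and apply Lemma B.1 to each member with tolerance $\varepsilon/2$. Then finitely many starting models $q^0$ serve the whole class. All the estimates above are consequently uniform over the class. ∎

### B.4 Proof of Theorem 5.1(b)

Write $w=w_S$ and $D=d(\mathrm{fa}(S))$.

*Step 1: a partition into small parts.* For $A,A'\subseteq S$,

$$w(A\setminus A')+w(A'\setminus A)\le w(A)+w(A').\tag{8}$$

For the first term of (4), this follows from monotonicity. A confounder that crosses both differences has children in both, so it crosses $A$ and $A'$. A confounder that crosses $A\setminus A'$ has a child there, and another child in $S\setminus A$ or in $A\cap A'$. It therefore crosses $A$ or $A'$. The same holds for $A'\setminus A$, which proves (8).

Since there is no collector, the sets with $w<D$ cover $S$. Choose such a cover with the least total cardinality. If two members $A,A'$ met, then by (8) one of their differences, say $A\setminus A'$, would have $w<D$. Replacing $A$ by it would give a smaller cover. So we obtain a partition $A_1,\dots,A_r$ of $S$ with

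$$w^*:=\max_iw(A_i)<D.$$

*Step 2: reduced models have small entropy.* Let $\mathcal Q_C$ be the set of c-factors $Q_q[S]$ of models that satisfy (3) with constant $C$, where each $U_h$ has an arbitrary law $\mu_h$ on $[0,1]^{k_h}$. We claim that, for large $N$, this set is covered by

$$\exp\big(O(N^{w^*+1})\big)\tag{9}$$

closed balls of radius $e^{-N}$ in the supremum norm.

Let $F_i$ be $\prod_{v\in A_i}q_v$, integrated over the confounders that do not cross $A_i$. Then $Q_q[S]=\int\prod_iF_i\,d\mu$. The function $F_i$ depends only on $x_{\mathrm{fa}(A_i)}$ and on the confounders crossing $A_i$. By the Leibniz rule it satisfies (3), with a larger constant that does not depend on $q$ or $\mu$.

Rescale the latent cubes to $[-1,1]^{k_h}$ and expand $F_i$ in Chebyshev polynomials in all its arguments. Truncate at degree $KN$ in each coordinate of $x$, and at degree $(KN)^{\sigma_h}$ in each coordinate of $u_h$. By (6), the error is at most $e^{-2N}$ for a sufficiently large constant $K$. There remain $O(N^{w(A_i)})$ bounded coefficients.

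The integral of the product of the truncations depends on $\mu_h$ only for crossing $h$, and only through $O(N^{\sigma_hk_h})=O(N^{w^*})$ Chebyshev moments in $[-1,1]$. So it is a polynomial of bounded degree in $O(N^{w^*})$ bounded parameters. It has $N^{O(1)}$ terms, whose coefficients are bounded functions of $x$. Rounding each parameter to a multiple of $e^{-2N}$ changes it by at most $N^{O(1)}e^{-2N}$. This proves (9).

*Step 3: analytic models have larger entropy.* Take any $x$-analytic model. Let $q$ be its reduction from part (a) with all dimensions $d(V)$ and all orders $1$. Let $\mathcal E$ be the Banach space of balanced functions with $\|\Delta\|_1<\infty$ in the analytic scale.

Apply Lemmas B.2–B.4 with this larger type. For all sufficiently small $\Delta\in\mathcal E$, they give a model with positive, jointly analytic kernels whose c-factor on $S$ is $Q_q[S]+\Delta$. All its c-factors tend uniformly to those of $q$ as $\Delta\to0$.

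It remains to show that each set

$$\mathcal E_C=\{\Delta\in\mathcal E:\ Q_q[S]+\Delta\in\mathcal Q_C\},\qquad C\in\mathbb N,$$

is nowhere dense. Baire's theorem then gives arbitrarily small $\Delta$ outside all of them.

Suppose that the closure of $\mathcal E_C$ contains a ball around $\Delta_0$. Let $\Lambda$ be the set of $n\in\mathbb N^D$ with all entries odd and $|n|_1\le N/4$. Its size is of order $N^D$. Consider the functions

$$\Delta_0+\sum_{n\in\Lambda}a_nT_n,\qquad a_n\in e^{-3N/4}\mathbb Z\cap[0,e^{-N/2}].$$

They are balanced, since odd Chebyshev polynomials have mean zero. Their distance from $\Delta_0$ in $\mathcal E$ is at most $|\Lambda|e^{-N/4}$, so they lie in the ball for large $N$. There are at least $\exp(|\Lambda|N/4)$ of them.

A Chebyshev coefficient is at most $2^D$ times the supremum norm. Any two of these functions are therefore at least $2^{-D}e^{-3N/4}>2e^{-N}$ apart for large $N$. After adding $Q_q[S]$, they lie in the uniform closure of $\mathcal Q_C$, and hence in distinct balls of the cover (9). This requires $N^{D+1}=O(N^{w^*+1})$, which contradicts $w^*<D$. ∎

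### B.5 Proof of Theorem 7.1

We replace one confounder $Z$ at a time. Number its children $v=1,\dots,m$. Let $s_v$ collect the other conditioning arguments of $p_v$, including the other confounders, and treat all $x_v$ and $s_v$ as separate variables.

It suffices to find positive, jointly smooth kernels $\gamma_v(x_v\mid s_v,u)$, $0<u<1$, such that pointwise

$$\int_0^1\prod_v\gamma_v(x_v\mid s_v,u)\,du\ \le\ \mathbb E\prod_vp_v(x_v\mid s_v,Z).\tag{10}$$

Indeed, integrating out some of the $x_v$ gives (10) for every subset of the children. Every new c-factor is then pointwise at most the old one. Both are probability densities, so they define the same distribution. Substituting $u=\Phi(U)$, with $\Phi$ the normal distribution function, makes the new confounder Gaussian.

*Step 1: curves.* Any two points of a closed box are the endpoints of a continuous curve that maps the uniform law on $[0,1]$ to the uniform law on the box. To see this, take a Hilbert curve, and let $a,a'$ be parameters of the two points. Run the parameter along $a\to0\to1\to a'$, with speed at each value equal to the number of visits to that value.

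The Gaussian law is likewise the image of the uniform law under a continuous map $\zeta$ on $[0,1)$. Take a sequence of lattice unit cubes that includes every cube and in which consecutive cubes meet. Divide the Gaussian mass of each cube among its occurrences. On a cube, the normalized Gaussian law is a homeomorphic image of the uniform law, so curves as above can be concatenated.

A *path* is a family $K_v(x\mid s,u)$, $u\in[0,1)$, of positive, jointly continuous kernels. Write $P(K)=\int_0^1\prod_vK_v\,du$. The right side of (10) is $P(K)$ for the path $K_v=p_v(\cdot\mid\cdot,\zeta(u))$.

A *start* for $K$ is a family of smooth positive kernels $b_v(x\mid s)$ such that $b_v(\cdot\mid s)\le\frac54K_v(\cdot\mid s,u)$ for all $(s,u)$ in a neighborhood of $\{u=0\}$.

*Step 2: a smooth piece.* Near each $(s_0,u_0)$ there is a single smooth positive density $f$ with $f\le\frac54K_v(\cdot\mid s,u)$. Indeed, the infimum of $K_v$ over a small compact neighborhood is continuous and positive in $x$. By monotone convergence its integral exceeds $0.9$. Choose a smooth function between $0.9$ times this infimum and the infimum, and normalize it.

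The constraint is convex, so partitions of unity combine these local solutions. Partitioning in $s$ alone shows that every path has a start. It also gives smooth positive kernels $b'_v(x\mid s)$ that satisfy the same bound near $\{u=\frac12\}$.

Given a start $b$, partitioning in $(s,u)$ now gives smooth positive kernels

$$\gamma_v\le\tfrac54K_v,\qquad0\le u\le\tfrac12,$$

which equal $b_v$ near $\{u=0\}$ and $b'_v$ near $\{u=\frac12\}$.

*Step 3: the remainder is a path.* The function $\rho_v=4K_v-3\gamma_v\ge K_v/4$ is a positive kernel. For $y\in[0,1]^m$ put $a_v=\min(2y_v,1)$ and

$$\tilde K_v(u,y)=a_v\gamma_v(u)+(1-a_v)\rho_v(u).$$

The mean of $a_v$ is $\frac34$, so the mean of $\tilde K_v$ over $y_v$ is $K_v$. Thus

$$\int_0^{1/2}\prod_vK_v\,du=\int_{[0,1/2]\times[0,1]^m}\prod_v\tilde K_v\,du\,dy.$$

Halving each $y$-interval splits the domain into $2^m$ boxes. All of them contain the point $o=(\frac12,\dots,\frac12)$. On the box where every $y_v\ge\frac12$, we have $\tilde K=\gamma$.

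Traverse the other boxes by the curves of Step 1, starting at $o$ and returning to $o$ between boxes. Take $[0,\frac12]^{m+1}$ last, and finish at $(\frac12,\frac38,\dots,\frac38)$, where $\tilde K=K(\frac12)$. Then continue along $K(u)$ for $\frac12\le u<1$. Allotting time in proportion to volume gives a path $K'$ with

$$P(K)=2\alpha\int_0^{1/2}\prod_v\gamma_v\,du+(1-\alpha)P(K'),\qquad\alpha=2^{-m-1}.\tag{11}$$

Near $o$, locally in $s$, we have $\tilde K_v\ge a_vb'_v\ge\frac45b'_v$. So $b'$ is a start for $K'$.

*Step 4: iteration.* Repeat Steps 2 and 3 with $(K',b')$, and so on. Place the resulting smooth pieces, linearly reparameterized, on consecutive intervals of lengths $\alpha(1-\alpha)^n$, $n\ge0$. These intervals fill $[0,1)$.

Near each junction, both adjacent pieces equal the same kernel, which does not depend on $u$. The concatenation is therefore positive and jointly smooth. Iterating (11) and dropping the nonnegative remainder gives (10). ∎
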